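# Local Edits Without Data: Optimal Spillover by High-Pass Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Awasthi, Gupta, Kumar and Vijayaraghavan showed that lazy gradient descent on a few examples changes a model's predictions on any population whose tangent space overlaps theirs. They asked whether this *spillover* can be avoided. The usual remedies need data from the population to be protected. We show that a wide ReLU layer can be edited almost optimally with no such data.

Our rule replaces the ReLU derivative in the gradient by a fixed high-pass filter. It has a closed form, fits the edit exactly, and stays in the lazy regime. We analyze it for arbitrary weights under a Gaussian perturbation, provided enough neurons lie near their thresholds. At width $h$, its spillover is $\widetilde O(1/h)$ on every population that keeps a fixed angle from the edited examples. The spillover of gradient descent does not decay with width.

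We prove two lower bounds for Gaussian networks. For one edit and angular resolution $\rho$, our rate $\sqrt{\log h}/(\rho h)$ is optimal among all data-free lazy rules. On the uniform population, no choice of weights improves on our rule by more than a factor $O(\sqrt{\log h})$.

## 1 Introduction

Changing a model's answers on a handful of examples often changes its answers elsewhere. Weird generalization and emergent misalignment are prominent cases (Betley et al., 2025, 2026). Awasthi et al. (2026) call the effect *fine-tuning spillover* and trace it to geometry. Lazy gradient descent (GD) moves almost entirely within the span of the sample gradients, so any population sensitive to that span is affected. They ask whether spillover can be avoided, and suggest that one must either break this overlap or leave the few-shot lazy regime.

The standard ways to control overlap use samples or second moments of the protected population. But the worrying cases are those in which nobody thought to protect that population. This leads to two questions:

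> *Can one small update, computed from the weights and the edited examples alone, protect every unrelated population? How much is lost by not knowing the population?*

**Framework.** We edit a ReLU layer with $h$ neurons, input dimension $d$, and $n=hd$ weights. Our guarantee holds input by input, so the layer may sit on top of any frozen backbone. Its weights are arbitrary up to a Gaussian perturbation, as in smoothed analysis (Spielman and Teng, 2004).

GD updates a neuron in proportion to $\sigma'(z)$, where $z$ is its pre-activation on the sample. We use an oscillating function $\psi(z)$ concentrated near zero. It moves barely active and barely inactive neurons in opposite directions. On the sample, only the active ones contribute. On other inputs, the two groups cancel.

**Main Result.**

**Theorem 1** (Theorem 8, Informal)**.** *Let $x_1,\dots,x_m$ be unit inputs with dual basis $u_1,\dots,u_m$. With high probability, the high-pass update $\widehat W$ changes the output at each $x_i$ by exactly a prescribed amount $r_i$. At every unit input $x$ at distance at least $\rho$ from the lines through the $x_i$,*

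$$\mathbb E\,\|f_{\widehat W}(x)-f_W(x)\|^2\ \lesssim\ \frac{\sqrt{\log h}}{\rho h}\sum_{i=1}^m\|r_i\|^2\langle u_i,x\rangle^2,$$

*up to conditioning factors and a term quartic in the edits, which is also $\widetilde O(1/h)$.*

The update is lazy and makes no attempt to reduce the overlap. It escapes the bound of Awasthi et al. by moving neurons whose gradient on the sample is zero.

**Optimality.** The table compares methods for one typical edit of size $r\le1$, with Gaussian weights and the uniform population on the sphere (Corollary 12 and Appendix B).

| Method | Population data | Order of spillover |
|---|---|---|
| Lazy GD | none | $r^2/d$ |
| Overwriting one neuron (Sutton et al., 2024) | none | $1/h$ |
| Best output-layer edit (cf. Meng et al., 2022) | second moments | at least $r^2/h$ |
| **High-pass update** | **none** | at most $r^2\sqrt{\log h}/(hd)$ |
| Any weights of the same width | unlimited | at least $r^2/(hd)$ |

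**Summary of Contributions.**

- We define a closed-form, data-free update (Section 2).
- We prove that it fits the edit exactly in the non-linear network, with spillover that vanishes as the width grows (Section 3).
- We show that its rate is sharp among data-free lazy rules, and nearly sharp among all algorithms on the uniform population (Section 4).

The appendices contain related work, a version for deterministic weights, and a version for adversarial test inputs.

## 2 A Framework for Data-Free Edits

Let $\sigma(z)=\max(z,0)$ and $\sigma'(z)=\mathbf 1\{z>0\}$. For unit vectors $x\in\mathbb R^d$, consider

$$f_W(x)=\sum_{j=1}^h a_j\,\sigma(w_j\cdot x),\qquad a_j\in\mathbb R^k,\quad \|a_j\|\le h^{-1/2}.$$

The input may be the normalized output of a backbone, and a constant coordinate supplies biases. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

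**Pre-Trained Weights.** We take $w_j=\bar w_j+g_j$, where the $\bar w_j$ are arbitrary and the $g_j\sim\mathcal N(0,I_d)$ are independent. Any other noise level reduces to this one by rescaling the weights and the edits. The algorithm sees $W$ but not $\bar W$.

An *edit* asks that the output at $x_i$ change by $r_i\in\mathbb R^k$, for $i=1,\dots,m$. Unless stated otherwise, the $a_j$, the edit and the evaluation distribution are independent of the noise.

**Definition 2** (Spillover)**.** *The spillover of a model $g$ on a distribution $D$ is $\mathrm{Spill}_D(g)=\mathbb E_{x\sim D}\|g(x)-f_W(x)\|^2$.*

This is twice the quantity of Awasthi et al. An edit must affect inputs very close to the samples, so we fix a resolution $\rho\in(0,1]$.

**Definition 3** (Far Inputs)**.** *A unit vector is $\rho$-far from a subspace if its distance to that subspace is at least $\rho$. It is $\rho$-far from a vector if it is $\rho$-far from the line through that vector.*

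**The Filter.** Fix a smooth $\chi\ge0$ supported in $[1,2]$ with $\int\chi(s)s^{-1}ds=1$. For a frequency $\omega\ge1$, put

$$\psi(z)=\omega\int\chi(s)\sin(\omega sz)\,ds .$$

This is a rescaling of a fixed odd Schwartz function. Hence

$$|\psi(z)|\le C\min\{\omega,\omega^2|z|\},\qquad \int|\psi|\le C,\qquad \int|z\psi(z)|\,dz\le \frac C\omega,\qquad \int_0^\infty\psi=1. \tag{1}$$

The last identity follows by integrating over $[0,R]$ and applying the Riemann–Lebesgue lemma. Throughout, $c,C>0$ denote constants that may change from line to line.

**Definition 4** (High-Pass Update)**.** *Let $u_1,\dots,u_m$ be the basis of $\mathrm{span}(x_1,\dots,x_m)$ with $\langle u_i,x_l\rangle=\mathbf 1\{i=l\}$. Write $z_{ij}=w_j\cdot x_i$, and define the $k\times k$ response matrices*

$$K_i(x)=\sum_j\psi(z_{ij})\,\sigma'(w_j\cdot x)\,a_ja_j^\top .$$

*With $\beta_i=K_i(x_i)^{-1}r_i$, the updated weights are*

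$$\widehat w_j=w_j+\sum_{i=1}^m\langle a_j,\beta_i\rangle\,\psi(z_{ij})\,u_i. \tag{2}$$

Replacing $\psi$ by $\sigma'$ and $u_i$ by $x_i$ in (2) gives the form of an ordinary gradient step.

## 3 Main Result

**Intuition in the Linearized Setting.** Take $m=k=1$. To first order, the output at $x$ changes by $r_1\langle x_1,x\rangle K_1(x)/K_1(x_1)$. For GD, with $\sigma'$ in place of $\psi$, all terms of $K_1(x)$ are nonnegative, and width produces no cancellation.

Now use $\psi$, and let $x$ be $\rho$-far from $x_1$. Given $w_j\cdot x$, the variable $z_{1j}$ still has variance at least $\rho^2$. This averages out the oscillations of $\psi$. Thus $K_1(x)$ is an average of $h$ independent, almost centered terms. At $x=x_1$, the jump of $\sigma'$ cuts $\psi$ in half and leaves a mean of order one.

**Challenges in the Non-Linear Setting.** The update can switch neurons on or off, and the $\beta_i$ depend on all the weights. Since $\psi(0)=0$, no neuron will switch on the samples. On other inputs we control switching by anti-concentration, and we compare $\beta_i$ with a deterministic vector.

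**Assumption 5** (Separation, Responsiveness and Width)**.** *Let $h\ge3$ and $\kappa\in(0,1]$. Set $\omega=C_0(\sqrt{\log h}/\rho+1/\kappa)$, where $C_0$ and $C_1$ below are sufficiently large constants.*

1. *The $x_i$ are linearly independent and pairwise $\rho$-far.*
2. *For each $i$, we have $\sum_j\varphi(\bar w_j\cdot x_i)\,a_ja_j^\top\succeq\kappa I_k$.*
3. *We have $h\ge C_1m\omega^3\kappa^{-2}\log h$ and $\|r_i\|\le\kappa\sqrt h/(C_1\omega^2)$.*

For $a_j=\pm h^{-1/2}$, the second condition holds if a $5\kappa$ fraction of the neurons satisfy $|\bar w_j\cdot x_i|\le1$. For fixed $\rho$ and $\kappa$, the third allows $m$ nearly linear in $h$ and edits nearly as large as $\sqrt h$.

**Lemma 6** (Gaussian Averages of the Filter)**.** *Let $Z\sim\mathcal N(\mu,v)$.*

*(a) If $v\ge\rho^2$, then $|\mathbb E\psi(Z)|\le C\omega h^{-2}$.*

*(b) If $v=1$, then $\mathbb E|\psi(Z)|\le C$, $\ \mathbb E\psi(Z)^2\le C\omega$, and $|\mathbb E[\psi(Z)\sigma'(Z)]-\varphi(\mu)|\le C/\omega$.*

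*Proof.* For $s\ge1$ we have $|\mathbb E\sin(\omega sZ)|\le e^{-\omega^2\rho^2/2}\le h^{-2}$, which gives (a). Part (b) follows from (1), because $\varphi\le1$ and $|\varphi(z-\mu)-\varphi(\mu)|\le|z|$. ∎

Put $A_i=\mathbb EK_i(x_i)$. Lemma 6(b) and $\sum_j\|a_j\|^2\le1$ give $A_i\succeq(\kappa/2)I$. So the deterministic vector $\beta_i^0=A_i^{-1}r_i$ has norm at most $2\|r_i\|/\kappa$. Let $\mathcal E$ be the event that

$$\|K_i(x_i)-A_i\|_F\le\frac{\kappa}{4\sqrt{m\omega}}\qquad\text{for all }i.$$

**Lemma 7** (Exact Fit)**.** *Under Assumption 5, $\Pr(\mathcal E)\ge1-1/h$. On $\mathcal E$, we have $f_{\widehat W}(x_i)=f_W(x_i)+r_i$ and*

$$\|\beta_i\|\le\frac{4\|r_i\|}\kappa,\qquad\|\beta_i-\beta_i^0\|\le\frac{2\|r_i\|}{\kappa\sqrt{m\omega}}. \tag{3}$$

*Proof.* The summands of $K_i(x_i)$ are independent and have Frobenius norm at most $C\omega/h$. Thus $\mathbb E\|K_i(x_i)-A_i\|_F\le C\omega/\sqrt h$. By the bounded-differences inequality, this norm is at most $C\omega\sqrt{\log h/h}$ except with probability $h^{-2}$. The width condition and a union bound give the first claim.

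On $\mathcal E$ we have $K_i(x_i)\succeq(\kappa/4)I$. Together with $\beta_i-\beta_i^0=K_i(x_i)^{-1}(A_i-K_i(x_i))\beta_i^0$, this gives (3).

By duality, $\widehat w_j\cdot x_i=z_{ij}+\langle a_j,\beta_i\rangle\psi(z_{ij})$. By (1), (3) and the bound on $\|r_i\|$, the second term has size at most $|z_{ij}|/2$. So no neuron switches at $x_i$, and the output changes by exactly $K_i(x_i)\beta_i=r_i$. ∎

**Theorem 8** (Data-Free Spillover Bound)**.** *Suppose Assumption 5 holds, and define*

$$V(x)=\frac\omega{\kappa^2}\sum_i\|r_i\|^2\langle u_i,x\rangle^2 .$$

*On the event $\mathcal E$, of probability at least $1-1/h$, the update (2) fits the edit exactly. For every unit $x$ that is $\rho$-far from each $x_i$,*

$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\|f_{\widehat W}(x)-f_W(x)\|^2\big]\le\frac Ch\Big(V(x)+\frac{\nu^2V(x)^2}{\rho^2}\Big). \tag{4}$$

*Here $\nu=1$ if $x$ is $\rho$-far from $\mathrm{span}(x_1,\dots,x_m)$, and $\nu=m$ otherwise. For the linearized model, the second term is absent. The parameter movement satisfies*

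$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\widehat W-W\|_F^2\big]\le C\omega\kappa^{-2}\sum_i\|r_i\|^2\|u_i\|^2 .$$

Integrating (4) bounds the expected spillover on any distribution of far inputs. Neither the update nor $\mathcal E$ depends on that distribution.

For the proof, fix a unit vector $x$ and write

$$z_j=w_j\cdot x,\qquad t_i=\langle u_i,x\rangle,\qquad s_i=\frac{|t_i|\,\|r_i\|}\kappa,\qquad\delta=\frac{V(x)}h=\frac\omega h\sum_is_i^2 .$$

The pre-activation $z_j$ moves by $q_j+q_j'$, where

$$q_j=\sum_iq_{ij},\qquad q_{ij}=t_i\langle a_j,\beta_i^0\rangle\psi(z_{ij}),\qquad q_j'=\sum_it_i\langle a_j,\beta_i-\beta_i^0\rangle\psi(z_{ij}).$$

The pairs $(z_j,q_j)$ are independent across $j$. For $i\ne l$, conditioning on $z_{lj}$ and using Lemma 6 gives $|\mathbb E\psi(z_{ij})\psi(z_{lj})|\le C\omega h^{-2}$. Combining this with Lemma 6(b), (1), (3) and $(\sum s_i)^2\le m\sum s_i^2$, we obtain

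$$\sum_i\mathbb Eq_{ij}^2\le C\delta,\qquad\mathbb Eq_j^2\le C\delta,\qquad|q_j'|\le C\sqrt\delta\ \text{ on }\mathcal E. \tag{5}$$

These bounds hold for every unit $x$. We decompose the change as

$$f_{\widehat W}(x)-f_W(x)=\sum_ja_j\sigma'(z_j)q_j+\sum_it_iK_i(x)(\beta_i-\beta_i^0)+R, \tag{6}$$

where the first two terms form the linearized change.

**Lemma 9** (Error from Switching Neurons)**.** *If $x$ is $\rho$-far from each $x_i$, then $\mathbb E[\mathbf 1_{\mathcal E}\|R\|^2]\le C\delta+Ch\nu^2\delta^2/\rho^2$.*

*Proof.* We have $|\sigma(z+q)-\sigma(z)-\sigma'(z)q|\le(|q|-|z|)_+$. Hence, on $\mathcal E$,

$$\|R\|\le h^{-1/2}\sum_jY_j,\qquad Y_j=\big(|q_j|+C\sqrt\delta-|z_j|\big)_+ .$$

The $Y_j$ are independent and $\mathbb EY_j^2\le C\delta$. It therefore suffices to show that $\mathbb EY_j\le C\nu\delta/\rho$.

If $Z$ has density at most $1/\rho$, then $\mathbb E(b-\lambda|Z|)_+\le b^2/(\lambda\rho)$ for $b\ge0$ and $\lambda>0$. Suppose $x$ is $\rho$-far from the span. Conditioning on $z_{1j},\dots,z_{mj}$ fixes $q_j$ and leaves $z_j$ with density at most $1/\rho$. This gives $\mathbb EY_j\le C\delta/\rho$.

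In general, use

$$Y_j\le\sum_i\Big(|q_{ij}|-\frac{|z_j|}{2m}\Big)_++\Big(C\sqrt\delta-\frac{|z_j|}2\Big)_+ .$$

Condition on $z_{ij}$ alone in the $i$th term. By (5), $\mathbb EY_j\le Cm\delta/\rho$. ∎

*Proof of Theorem 8.* Lemma 7 gives the exact fit. Conditioning on $z_j$ and applying Lemma 6(a) gives

$$|\mathbb E\,\sigma'(z_j)\psi(z_{ij})|\le C\omega h^{-2}. \tag{7}$$

The first term of (6) is a sum of independent vectors. Its variance is at most $\sum_j\|a_j\|^2\mathbb Eq_j^2\le C\delta$. By (7), its mean has norm at most $C\omega h^{-2}\sum_is_i$. This is at most $C\sqrt\delta$ because $m\omega\le h$.

The same calculation gives $\mathbb E\|K_i(x)\|_F^2\le C\omega/h$. By (3) and the triangle inequality, the second term of (6), restricted to $\mathcal E$, has $L^2$ norm at most

$$C\sqrt{\frac\omega h}\cdot\frac{\sum_is_i}{\sqrt{m\omega}}\le C\sqrt\delta .$$

Lemma 9 bounds the third term, which proves (4). For the parameter movement, sum (5) over $j$ and over $x$ in an orthonormal basis. ∎

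**Edits That Depend on the Weights.** Suppose the $r_i$ are chosen after seeing $W$, subject to fixed bounds on their norms. Use those bounds in Assumption 5 and in $V$. On $\mathcal E$, the linearized change is at most $4\sum_is_i\|K_i(x)\|$, and $z_j$ moves by at most $4h^{-1/2}\sum_is_i|\psi(z_{ij})|$. The triangle inequality and the general case of Lemma 9 then give (4) with right side $(C/h)(mV+m^2V^2/\rho^2)$.

## 4 Optimality

In this section $k=1$.

### 4.1 Data-Free Lazy Rules

Since $\sigma(z)=z\sigma'(z)$, every first-order change of the two layers has the form

$$G(x)=\sum_j\sigma'(w_j\cdot x)\langle\Delta_j,x\rangle,\qquad\Delta_j\in\mathbb R^d.$$

A *data-free lazy rule* for a unit edit at $x_1$ chooses $\Delta$ as any function of the weights and of private randomness, so that $G(x_1)=1$ with probability at least $3/4$. There is no restriction on running time or on the norm of $\Delta$.

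**Theorem 10** (Sharp Rate Without Data)**.** *For every integer $p\ge1$ there are $c,h_0>0$ with the following property. Let $w_j\sim\mathcal N(0,I_d)$ be independent, with $h_0\le h\le d^p$ and $h^{-1/4}\le\rho\le1/2$. Every data-free lazy rule satisfies*

$$\sup_{x\ \rho\text{-far from }x_1}\mathbb E\,G(x)^2\ \ge\ c\,\frac{\sqrt{\log h}}{\rho h}.$$

For $a_j=\pm h^{-1/2}$, Theorem 8 applies throughout this range with $\kappa=\varphi(0)$. The rule that performs (2) on $\mathcal E$ therefore attains the bound up to a constant.

The proof first shows that small spillover forces a small update. It then shows that the mean response of a small update is an analytic function that cannot fall quickly from one to nearly zero.

*Proof.* Constants may depend on $p$. Call the supremum $\varepsilon^2$. We may assume $\varepsilon^2\le h^{-1/4}$, since otherwise we are done. Write

$$w_j=z_jx_1+\ell_j\sqrt d\,e_j,\qquad\Delta_j=c_jx_1+\sqrt d\,b_j,$$

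with $e_j,b_j\perp x_1$, $\|e_j\|=1$ and $\ell_j>0$. With probability at least $3/4$, all $j\ne l$ satisfy

$$\ell_j\in[1/2,2],\qquad z_j^2\le4\log h,\qquad|\langle e_j,e_l\rangle|\le d^{-1/3}.$$

Replace $\Delta$ by zero unless these bounds hold and $G(x_1)=1$. This does not increase any $\mathbb EG(x)^2$, and now $U_\infty:=\mathbb EG(x_1)\in[1/2,1]$.

Let $\gamma$ be an independent standard Gaussian vector in $x_1^\perp$. Put $x^\tau=\tau x_1+\gamma/\sqrt d$ and $\zeta_j=z_j/\ell_j$. Then

$$G(x^\tau)=\sum_j\mathbf 1\{\langle e_j,\gamma\rangle>-\tau\zeta_j\}\,\big(\tau c_j+\langle b_j,\gamma\rangle\big). \tag{8}$$

Define $T=1/(4\rho)\ge1/2$ and $Q=\sum_je^{-z_j^2/4}(c_j^2+\|b_j\|^2)$. The event $\mathcal F=\{\|\gamma\|\ge\sqrt d/2\}$ fails with probability at most $e^{-cd}$. On $\mathcal F$, the direction of $x^\tau$ is $\rho$-far from $x_1$ for $\tau\in[1/4,T]$. For such $\tau$, homogeneity and Cauchy–Schwarz give, respectively,

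$$\mathbb E[\mathbf 1_{\mathcal F}G(x^\tau)^2]\le C\tau^2\varepsilon^2,\qquad\mathbb E_\gamma[\mathbf 1_{\mathcal F^c}G(x^\tau)^2]\le C\tau^2e^{-cd}h^2Q. \tag{9}$$

*Step 1: $\mathbb EQ\le C\varepsilon^2$.* Take $\tau=1/4$, and let $G_j$ be the $j$th summand of (8). Its degree-$q$ Hermite component corresponds to a tensor $\mathrm{Sym}(e_j^{\otimes(q-1)}\otimes v)$, whose squared norm is at least $\|v\|^2/q$. Two such tensors, for $j\ne l$, have inner product at most $|\langle e_j,e_l\rangle|^{q-2}\|v\|\|v'\|$ in absolute value. Their cosine is thus at most $qd^{-(q-2)/3}\le1/(2h)$ once $q\ge N:=3p+5$. If $\Pi$ projects onto degrees at least $N$, it follows that

$$\mathbb E_\gamma G(x^{1/4})^2\ge\tfrac12\sum_j\|\Pi G_j\|_{L^2}^2 .$$

Split $b_j$ into its components along $e_j$ and orthogonal to $e_j$. This splits $G_j$ into two parts whose projections are orthogonal. The norm of each projection is governed by the distance from a one-variable function with a jump to the polynomials of bounded degree.

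In $L^2[-1,1]$, the distance from $\mathbf 1\{s>0\}(\alpha+\alpha's)$ to the polynomials of degree below $N$ is a norm in $(\alpha,\alpha')$. It is therefore at least $c(|\alpha|+|\alpha'|)$. Apply this to both parts, on the interval of radius one around $y=-\zeta_j/4$. Since $|y|\le|z_j|/2$,

$$\|\Pi G_j\|_{L^2}^2\ge c\,\frac{\varphi(|y|+1)}{1+y^2}\,(c_j^2+\|b_j\|^2)\ge c\,e^{-z_j^2/4}(c_j^2+\|b_j\|^2).$$

So $\mathbb E_\gamma G(x^{1/4})^2\ge cQ$. The second bound of (9) can be absorbed, because $h\le d^p$. The first bound then proves the claim.

*Step 2: the mean response is analytic.* Averaging (8) gives

$$U(\tau):=\frac{\mathbb EG(x^\tau)}\tau=\mathbb E\sum_j\Big[c_j\Phi(\tau\zeta_j)+\langle b_j,e_j\rangle\frac{\varphi(\tau\zeta_j)}\tau\Big].$$

By (9) and Step 1, $|U|\le C\varepsilon$ on $[T/2,T]$.

For real $\zeta\neq0$ and $|\arg\tau|<\pi/4$,

$$|\varphi(\tau\zeta)|\le1,\qquad|\Phi(\tau\zeta)-\mathbf 1\{\zeta>0\}|\le\frac C{1+|\tau\zeta|}.$$

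The second bound follows from $1-\Phi(v)=\varphi(v)\int_0^\infty e^{-vt-t^2/2}dt$. Hence $U$ extends analytically to this sector.

For a standard normal $z$, we have $\mathbb Ee^{z^2/4}\le C$ and $\mathbb E[e^{z^2/4}(1+|\tau z|)^{-2}]\le C/|\tau|$. Also $U_\infty=\mathbb E\sum_jc_j\mathbf 1\{z_j>0\}$. Cauchy–Schwarz and Step 1 now give, throughout the sector,

$$|U(\tau)-U_\infty|\le C\sqrt{h\varepsilon^2}\,\big(|\tau|^{-1/2}+|\tau|^{-1}\big). \tag{10}$$

*Step 3: the maximum principle.* Put $B=\max\{1,Ch\varepsilon^2/T\}$, with $C$ large enough that (10) implies

$$|U(T\sqrt s)-U_\infty|\le\sqrt B\,\big(|s|^{-1/4}+|s|^{-1/2}\big)\qquad(\operatorname{Re}s>0).$$

Let $S=8^4B^2$ and $F(s)=U(T\sqrt s)\,s/(s+S)$. Using $|s/(s+S)|\le\min\{1,|s|/S\}$, we get

$$|F|\le2\text{ on the half-plane},\qquad|F|\le C\varepsilon\text{ on }[1/4,1],\qquad|F(S)|\ge1/8 .$$

Consider $H(s)=\int_{1/4}^1\log\left|\frac{s+t}{s-t}\right|dt$. It is continuous on the closed half-plane, harmonic off $[1/4,1]$, and zero on the imaginary axis. It satisfies $0\le H\le C'$ and $H(S)\ge c/S$. The function

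$$\log|F/2|+\frac H{C'}\log\frac2{C\varepsilon}$$

is subharmonic and bounded above on the slit half-plane. Its upper limit at every finite boundary point is at most zero. By the extended maximum principle (Ransford, 1995), it is at most zero at $S$.

Hence $S\ge c\log(2/(C\varepsilon))\ge c\log h$. For large $h$ this forces $B>1$, and so $h\varepsilon^2\ge cT\sqrt{\log h}$. ∎

### 4.2 Arbitrary Algorithms

We now allow full knowledge of the population and arbitrary changes to both layers. Let $X$ be the matrix with rows $x_i$, and let $D$ be uniform on the unit sphere.

**Theorem 11** (Lower Bound for All Weights)**.** *Fix $W$ with $|a_j|\|w_j\|\ge\alpha\sqrt d>0$ for all $j$. Suppose that an integer $q\ge1$ satisfies $\sum_{l\ne j}|\cos\angle(w_j,w_l)|^q\le1/2$ for all $j$. Let $g(x)=\sum_{j=1}^ha_j'\sigma(w_j'\cdot x)$ have arbitrary real weights, and put $r_i=g(x_i)-f_W(x_i)$. Then*

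$$\mathrm{Spill}_D(g)\ge c\,q^{-5/2}\min\Big\{\frac{\|r\|^2}{hd\,\|X\|_{\mathrm{op}}^2},\ \alpha^2\Big\}.$$

*Proof.* Put $\varepsilon^2=q^{5/2}\,\mathrm{Spill}_D(g)$. We may assume that $\varepsilon$ is at most a small constant times $\alpha$. Write $f_W(x)=\sqrt d\sum_j\pm\sigma(v_j\cdot x)$ with $\|v_j\|\ge\alpha$, and define $v_j'$ likewise for $g$. By homogeneity, $\mathrm{Spill}_D(g)$ is the squared $L^2$ norm of $(g-f_W)/\sqrt d$ under $\mathcal N(0,I_d)$.

The squared Hermite coefficient of $\sigma$ in degree $4q$ is $((4q-3)!!)^2/(2\pi(4q)!)\ge cq^{-5/2}$. So the tensor $\sum_j\pm\|v_j\|(v_j/\|v_j\|)^{\otimes4q}$ is within $C\varepsilon$ of its counterpart for $g$.

The Gram matrix of the vectors $(v_j/\|v_j\|)^{\otimes q}$ has spectrum in $[1/2,3/2]$. Hence some linear map $L$ with $\|L\|,\|L^{-1}\|\le\sqrt2$ sends them to orthonormal vectors $e_j$. Applying $L^{\otimes4}$ to the two tensors gives

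$$M=\sum_j\lambda_je_j^{\otimes4},\qquad M'=\sum_l\lambda_l'(e_l')^{\otimes4},$$

with $|\lambda_j|\ge\alpha$ and unit vectors $e_l'$. The difference $E=M-M'$ satisfies $\|E\|\le C\varepsilon\le\alpha/100$.

*Matching the neurons.* For $y\in\mathrm{span}(e_j)$ we have $\|M(y,\cdot,\cdot,\cdot)\|\ge\alpha\|y\|$. So $M'(y,\cdot,\cdot,\cdot)\ne0$ when $y\ne0$. The map $y\mapsto(\langle y,e_l'\rangle)_l$ is therefore a bijection from this span to $\mathbb R^h$. Choose unit vectors $y_l$ in the span with $y_l\perp e_{l'}'$ for all $l'\ne l$.

Viewed as a matrix, $M'(y_l,\cdot,\cdot,\cdot)$ has rank one, while $M(y_l,\cdot,\cdot,\cdot)$ has singular values $|\lambda_j\langle y_l,e_j\rangle|$. By the Eckart–Young theorem, $\langle y_l,e_j\rangle^2\ge1-10^{-4}$ for some $j$. Distinct $l,l'$ cannot share this $j$: we would have $\|M(y_l,y_{l'},\cdot,\cdot)\|\ge\alpha/2$ although $M'(y_l,y_{l'},\cdot,\cdot)=0$. Relabel so that $j=l$.

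*Bounding their movement.* Put $\eta_j=\|E(\cdot,\cdot,e_j,\cdot)\|$, so that $\sum_j\eta_j^2\le\|E\|^2$. Contracting $E$ with $y_j,y_j,e_j$ gives

$$\big\|\lambda_j\langle y_j,e_j\rangle^2e_j-\lambda_j'\langle y_j,e_j'\rangle^2\langle e_j,e_j'\rangle e_j'\big\|\le\eta_j .$$

After choosing the sign of $e_j'$, this yields $\|e_j-e_j'\|\le2\eta_j/|\lambda_j|$. Taking the inner product with $e_j$ then yields $|\lambda_j-\lambda_j'|\le10\eta_j$. Thus the $j$th terms of $M$ and $M'$ have the same sign and differ by at most $C\eta_j$.

Undo $L$ and use $|t|^{4q}\le|t|$ for $|t|\le1$. We obtain $\min_\pm\|v_j\mp v_j'\|\le C\eta_j$.

*Bounding the edit.* Negating $v_j'$ changes $g$ by a linear function. Hence $(g-f_W)(x)/\sqrt d=\xi(x)+\langle b,x\rangle$, where

$$|\xi(x)|\le\sum_j|\langle\Delta_j,x\rangle|,\qquad\sum_j\|\Delta_j\|\le C\sum_j\eta_j\le C\sqrt h\,\varepsilon .$$

Taking Gaussian $L^2$ norms gives $\|b\|\le\varepsilon+\sum_j\|\Delta_j\|$. Evaluating on the samples gives $\|r\|\le C\sqrt{hd}\,\|X\|_{\mathrm{op}}\,\varepsilon$. ∎

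**Corollary 12** (The Cost of Not Knowing the Population)**.** *Fix $p$. Let $\bar W=0$, $a_j=\pm h^{-1/2}$ and $h_0\le h\le d^p$. Suppose that*

$$m\le\min\{d/2,\ ch/\log^{5/2}h\},\qquad\tfrac12I\preceq XX^\top\preceq2I,\qquad|r_i|\le1,\qquad\|r\|^2\le d/\sqrt{\log h}.$$

*Then $\mathbb E[\mathbf 1_{\mathcal E}\,\mathrm{Spill}_D(f_{\widehat W})]\le C\sqrt{\log h}\,\|r\|^2/n$. With probability $1-o(1)$, every $g$ as in Theorem 11 that fits the edit has $\mathrm{Spill}_D(g)\ge c\|r\|^2/n$. The constants depend only on $p$.*

*Proof.* Apply Theorem 8 with $\rho=1/2$ and $\kappa=\varphi(0)$. Since $\|u_i\|^2\le2$, we have $\mathbb E_DV\le C\omega\|r\|^2/d\le C$. Also $\mathbb E_DV^2\le3(\mathbb E_DV)^2$.

All but an $e^{-cd}$ fraction of the sphere is $1/2$-far from the span of the samples. On the rest, (1) and (3) bound the change by $C\omega\sqrt m\|r\|$, which contributes negligibly. This proves the upper bound.

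With probability $1-o(1)$, all $\|w_j\|\ge\sqrt d/2$ and all pairwise cosines are at most $d^{-1/3}$ in absolute value. Apply Theorem 11 with $q=3p+1$ and $\alpha=1/(2\sqrt h)$. ∎

## 5 Conclusion and Limitations

A wide ReLU layer can absorb a local edit with little spillover, although GD does not find such an edit. Filtering the activation derivative finds one without population data. In the setting of Corollary 12, unlimited data and computation would gain at most a factor $O(\sqrt{\log h})$.

The guarantee needs randomness in the weights or in the sample (Appendix B). It requires $m\le d$, and it weakens as the output dimension grows, because $\kappa\le1/k$. Distances are measured at the input of the edited layer, so prompts that the backbone maps to nearly the same vector are not protected from each other. Theorem 10 concerns lazy rules: for edits of order one and inputs strongly correlated with the sample, overwriting a neuron can do better. We have not tested the update on trained language models.

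## A Related Work

**Spillover and Forgetting.** The question and the spillover loss come from Awasthi et al. (2026). Doan et al. (2021), Springer et al. (2026), and Hidekel and Raviv (2026) also explain interference through tangent geometry. Curvature penalties and gradient projections reduce it using information about the protected task (Kirkpatrick et al., 2017; Farajtabar et al., 2020).

**Model Editing.** Meng et al. (2022) make a closed-form rank-one edit to an output matrix, using second moments of the activations. The closest data-free method is that of Sutton et al. (2024). Their in-place edit replaces a neuron by a detector, and they prove that the detector is selective. The cost of losing that neuron remains. In the setting of our table, it exceeds our spillover by a factor of order at least $d/(r^2\sqrt{\log h})$. They also study inserting new blocks, which changes the architecture and falls outside our lower bounds.

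**High Frequencies and Memorization.** That high-degree parts of a tangent kernel can memorize individual points is central to Daniely (2020), Bubeck et al. (2020), and Montanari and Zhong (2022). Haas et al. (2023) add oscillations to the activation itself. Pairing an activation with a different, oscillating function is the idea behind ridgelet analysis (Candès, 1999; Sonoda and Murata, 2017). Changing only the backward derivative is familiar from surrogate gradients (Neftci et al., 2019). Our filter draws on these ideas. To our knowledge, the exact edit of a given smoothed network, its population-free guarantee, and the matching rate are new.

**Identifiability.** The passage from networks to Hermite tensors in Theorem 11 is standard (Ge et al., 2018). Its matching step follows the classical idea of contracting with a dual basis; see Bhaskara et al. (2014) for robust uniqueness with bounded factors. Bioli et al. (2026) prove qualitative inverse stability for shallow tanh networks. Shmalo (2026) proves a Lipschitz lower bound for two-layer networks with unrestricted weights.

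## B The Guarantee in Representative Settings

### B.1 The baselines

Take $m=k=1$ and let $D$ be uniform on the sphere. Linearized GD on the hidden weights produces

$$G(x)=r\langle x,x_1\rangle\,\frac{\sum_ja_j^2\sigma'(w_j\cdot x_1)\sigma'(w_j\cdot x)}{\sum_ja_j^2\sigma'(w_j\cdot x_1)} .$$

The symmetry $x\mapsto-x$ gives $\mathbb E_D[G(x)\langle x,x_1\rangle]=r/(2d)$. By Cauchy–Schwarz and $|G(x)|\le|r\langle x,x_1\rangle|$, the spillover lies between $r^2/(4d)$ and $r^2/d$ at every width.

Deleting neuron $j$ costs $a_j^2\|w_j\|^2/(2d)$. This is about $1/(2h)$ for Gaussian weights.

For an output-layer edit, let $\Sigma$ be the second-moment matrix of $\phi(x)=\sigma(Wx)$. The least possible spillover is $r^2/(\phi(x_1)^\top\Sigma^+\phi(x_1))$. The denominator has mean at most $h$ when $x_1\sim D$. So the spillover is at least $r^2/(10h)$ with probability at least $0.9$.

### B.2 Deterministic weights

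The randomness can come from the sample instead. Neurons and inputs then exchange roles.

**Proposition 13.** *Fix weights with $\|w_j\|=\sqrt d$ whose directions are pairwise $\rho$-far. Let $m=1$ and $x_1=\bar x+\gamma/\sqrt d$, where $\bar x$ is arbitrary and $\gamma\sim\mathcal N(0,I_d)$. Take $\omega$ as in Assumption 5, with $h\ge\omega\log h$. Let $\mathcal E'$ be the event, which the algorithm can check, that $K_1(x_1)\succeq(\kappa/4)I$ and $\|x_1\|\ge1/2$. At every fixed $x$, the linearized change $G$ produced by (2) satisfies*

$$\mathbb E\big[\mathbf 1_{\mathcal E'}\|G(x)\|^2\big]\le\frac{C\omega}{\kappa^2h}\,\|r_1\|^2\,\mathbb E\langle x_1,x\rangle^2 .$$

*Proof.* Put $t=\langle x_1,x\rangle$. On $\mathcal E'$ we have $\|G(x)\|\le16|t|\,\|K_1(x)\|_F\|r_1\|/\kappa$. Moreover,

$$\mathbb E\big[t^2\|K_1(x)\|_F^2\big]\le h^{-2}\sum_{j,l}\big|\mathbb E[t^2\psi(z_{1j})\psi(z_{1l})]\big|.$$

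The density of $z_{1j}$ times $\mathbb E[t^2\mid z_{1j}]$ is at most $C\,\mathbb Et^2$. So each diagonal term is at most $C\omega\,\mathbb Et^2$.

For $j\ne l$, the product $\psi(z_{1j})\psi(z_{1l})$ is a mixture, of total mass at most $C\omega^2$, of waves $e^{\mathrm i\langle\xi,\gamma\rangle}$ with $\|\xi\|\ge\omega\rho$. Each satisfies

$$\big|\mathbb E[t^2e^{\mathrm i\langle\xi,\gamma\rangle}]\big|\le C(1+\|\xi\|^2)e^{-\|\xi\|^2/2}\,\mathbb Et^2\le Ch^{-2}\log h\ \mathbb Et^2 .$$

Summing over $j$ and $l$ proves the claim. ∎

### B.3 Adversarial test inputs

When $h\gg d$, the update also protects inputs chosen after seeing the weights.

**Proposition 14.** *Let $k=1$, suppose Assumption 5 holds, and put $S=\omega\kappa^{-1}\sum_i|r_i|\|u_i\|$. With probability at least $1-2/h$, every unit $x$ that is $\rho$-far from each $x_i$ satisfies*

$$|f_{\widehat W}(x)-f_W(x)|\le\frac{CS\,\big(S+\sqrt{d+\log h}\big)}{\sqrt h}.$$

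*Proof.* On $\mathcal E$, every pre-activation moves by at most $b=CS/\sqrt h$. Put $\eta=\sqrt{(d+\log h)/h}$. Halfspaces and slabs have VC dimension $O(d)$, so their Rademacher averages on $h$ points are $O(\sqrt{d/h})$ (Vershynin, 2018, Section 8.3).

By symmetrization, contraction and bounded differences, two bounds hold for all $x$ and $i$ with probability at least $1-1/h$. First, $|K_i(x)-\mathbb EK_i(x)|\le C\omega\eta$. Second, at most a $b+C\eta$ fraction of the neurons have $|w_j\cdot x|\le b$.

By (3) and (7), the linearized change at a far input is then at most $CS\eta$. Each switching neuron adds at most $b/\sqrt h$, for a total of at most $\sqrt h\,b(b+C\eta)$. ∎
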